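# A nearly linear worst-case lower bound on the variance of one coordinate in primal-dual gradient flow dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the primal-dual gradient flow of an augmented Lagrangian with white noise in both equations. For $m$-strongly convex problems with $n$ variables and at most $n$ constraints, the total mean-square error is known to be $O(n/m)$. We ask whether each coordinate has variance $O(1/m)$, as it does under gradient flow. This holds if the objective is quadratic, or if it is smooth and the dual equation is noise-free. In general it fails by almost the largest possible factor. For every $\beta<1$, we construct smooth equality-constrained problems in which one coordinate has steady-state variance of order at least $n^\beta/m$. The condition number of the objective and the ratio of the augmented Lagrangian parameter $\mu$ to $m$ are large but independent of $n$, and the constraint rows have widely different scales. For every condition number greater than one and every $\mu$, the same holds with some $\beta>0$. We also transfer the examples to consensus optimization on any connected network, using high-dimensional, ill-conditioned local costs.**

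***Index Terms*—Augmented Lagrangian, Brascamp–Lieb inequality, distributed optimization, lower bounds, noise amplification, primal-dual dynamics, sectorial matrices.**

## I. Introduction

We consider the primal-dual gradient flow of an augmented Lagrangian, a continuous-time method for constrained convex problems [1]. When the objective is a sum of local costs, each agent can update its own block of variables, which makes the method useful in distributed optimization and resource allocation [2], [3]. Both updates are then subject to noise, and an agent is affected more directly by the fluctuations of its own variable than by the total error.

Suppose that white noise of intensities $s_1$ and $s_2$ enters the $n$ primal and $k$ dual equations. Mohammadi and Jovanović [4] proved that, for an $m$-strongly convex objective, the steady-state mean-square error of the primal variable satisfies
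$$J\le\frac{ns_1+ks_2}{2m}.\tag{1}$$
They established tightness using isotropic quadratic problems, in which no coordinate has variance above $(s_1+s_2)/(2m)$. Noisy gradient flow spreads its variance in this way for every strongly convex objective, by the Brascamp–Lieb inequality [5]. This suggests two refinements of (1): a dimension-free bound on the variance of each coordinate, and a bound on the total variance in which $n/m$ is replaced by the sum of reciprocal curvatures.

In this paper, we show that both refinements hold for quadratic objectives, and for smooth objectives when $s_2=0$. In general, they can be violated by a factor of at most $n$. Our main result is that, whenever $s_2>0$, they can be violated by a factor of order $n^\beta$ for any $\beta<1$. The examples have only linear equality constraints. Their objective is a scalar quadratic term plus a sum of copies of one smooth function of a fixed number of variables, and the large variance appears in the scalar variable. A violation by some power of $n$ persists when the condition number of that smooth function is arbitrarily close to one.

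The construction rests on a loss of symmetry. Without noise, the response of the optimal solution to a constant force has a symmetric Jacobian. We show that the mean response of the noisy flow can be nearly skew-symmetric in suitable coordinates. Blocks with this property can carry the noise of many multipliers to a single variable.

The closest earlier results, apart from [4], are the $\mathcal H_2$ formulas for quadratic problems in [3] and the induced $\mathcal L_2$ bounds in [6]. More recent work treats min-max Langevin dynamics that are strongly concave in the second variable [7], the stationary law of decentralized stochastic gradient descent [8], and the equilibrium bias caused by sampled constraints [9]. In contrast, our Lagrangian is linear in the multiplier, and our lower bounds concern variance about the mean. We know of no earlier example for these dynamics in which $m$ times the variance of one coordinate is unbounded.

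Three ideas come from elsewhere. Symmetry of the response is a form of Onsager reciprocity [10], which is well known to fail away from thermal equilibrium. Combining a sectorial matrix with widely separated diagonal weights goes back to McIntosh's counterexample to the Kato square root problem for abstract forms [11]; see [12] for the related growth of triangular factors. The separation of time scales follows the averaging principle [13].

Section II describes the dynamics. Section III proves the upper bounds, and Section IV constructs the examples. Section V treats distributed optimization, and Section VI lists the remaining questions.

## II. Noisy primal-dual dynamics

Let $\mathcal F_{m,L}$ be the class of $m$-strongly convex functions with $L$-Lipschitz gradient. We minimize $f\in\mathcal F_{m,L}$ subject to $Tx=0$, where $T\in\mathbb R^{k\times n}$. This is the composite problem of [1], [4] whose nonsmooth term is the indicator function of $\{0\}$, so our lower bounds also apply to that larger class. The noisy flow is
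$$\begin{aligned}\mathrm dx&=-\big(\nabla f(x)+\tfrac1\mu T^TTx+T^T\nu\big)\mathrm dt+\mathrm dw_1\\ \mathrm d\nu&=Tx\,\mathrm dt+\mathrm dw_2\end{aligned}\tag{2}$$
where $\mu>0$ and the $w_i$ are independent Wiener processes with covariance $s_iIt$. We write $\psi=(x,\nu)$ and denote the noise-free equilibrium by $\psi^\star=(x^\star,\nu^\star)$.

We assume that $T$ has full row rank. Otherwise we discard the component of $\nu$ in the null space of $T^T$, which does not affect $x$.

For $c>0$, the process $c^{-1/2}\psi(ct)$ solves (2) with the same noise intensities and with the data
$$\big(f(\sqrt c\,\cdot),\ cT,\ c\mu\big).\tag{3}$$
This scaling multiplies $m$, $L$, and $\mu$ by $c$ and divides covariances by $c$.

### A. Stability properties

The following is an incremental form of a standard exponential stability result [14]. It also holds for $\mu=\infty$.

*Lemma 1:* Let $\psi$ and $\psi'$ solve (2) with the same noise, with a drift $g(t)$ added to the equation of $\psi$. Then
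$$\|\psi(t)-\psi'(t)\|\le\Gamma\mathrm e^{-\gamma t}\|\psi(0)-\psi'(0)\|+\Gamma\int_0^t\mathrm e^{-\gamma(t-r)}\|g(r)\|\,\mathrm dr$$
where $\Gamma,\gamma>0$ depend only on $m$, $L$, $\mu$, and positive upper and lower bounds on the singular values of $T$. If $f\in C^2$, the transition matrix of the linearization along any solution satisfies $\|\Phi(t,r)\|\le\Gamma\mathrm e^{-\gamma(t-r)}$ for $t\ge r$.

*Proof:* Let $(\xi,\eta)=\psi-\psi'$ and $V=\|\xi\|^2+\|\eta\|^2+2c\,\xi^TT^T\eta$. For $g=0$,
$$\dot V\le-2m\|\xi\|^2+2c\Big(\|T\xi\|^2+\big(L+\tfrac1\mu\|T\|^2\big)\|\xi\|\|T^T\eta\|-\|T^T\eta\|^2\Big).$$
For small $c>0$, the form $V$ is positive definite and $\dot V\le-2\gamma V$. A nonzero $g$ adds $O(\|g\|)$ to the derivative of $\sqrt V$. The same computation applies to the linearization. ∎

Starting the flow at time $t_0$ and letting $t_0\to-\infty$ therefore yields a unique stationary solution. It has finite moments, is a function of the past noise increments, and attracts all other solutions. Expectations below refer to stationary solutions.

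If $\psi$, $\psi'$, and $g$ in Lemma 1 are jointly stationary and square-integrable, and $g$ enters only the primal equation, then stationarity of $\|\psi-\psi'\|^2$ gives
$$\mathbb E\big[(x-x')^T(\nabla f(x)-\nabla f(x'))\big]\le\mathbb E\big[(x-x')^Tg\big].\tag{4}$$

### B. Noise amplification and covariance

Let $X$ be the covariance matrix of $x$. The noise amplification studied in [4] is
$$J=\mathbb E\|x-x^\star\|^2=\|\mathbb Ex-x^\star\|^2+\operatorname{trace}(X).$$
Itô's formula for $\|\psi-\psi^\star\|^2$ and for $x^TT^T\nu$ gives
$$\mathbb E\big[(x-x^\star)^T(\nabla f(x)-\nabla f(x^\star))\big]+\tfrac1\mu\mathbb E\|Tx\|^2=\tfrac12(ns_1+ks_2)\tag{5}$$
$$\mathbb E\|T^T\nu\|^2=\mathbb E\|Tx\|^2-\mathbb E\big[(T^T\nu)^T(\nabla f(x)+\tfrac1\mu T^TTx)\big].\tag{6}$$
Identity (5) implies (1).

## III. Quadratic problems and primal noise

We begin with two cases in which (1) can be refined.

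*Theorem 1:* Let $f\in C^2$ satisfy $0\prec Q\preceq\nabla^2f\preceq LI$, and let $H=Q+\frac1\mu T^TT$. If $f$ is quadratic or $s_2=0$, then
$$\lambda_{\max}(X)\le\frac{s_1+s_2}{2\lambda_{\min}(H)},\qquad\operatorname{trace}(X)\le\frac{s_1+s_2}2\operatorname{trace}(H^{-1}).\tag{7}$$

*Proof:* The linearization along the stationary solution has the generator
$$A(t)=\begin{bmatrix}-H(t)&-T^T\\T&0\end{bmatrix},\qquad H(t)\succeq H.$$
Partition $\Phi$ accordingly and let $Y_j=\int_0^\infty\mathbb E[\Phi_{1j}(0,-t)\Phi_{1j}(0,-t)^T]\,\mathrm dt$.

The Poincaré inequality on Wiener space bounds the variance of a functional by the expected squared norm of its Malliavin derivative [15]. The derivative of $\psi(0)$ at time $-t$ is $\Phi(0,-t)\operatorname{diag}(\sqrt{s_1}I,\sqrt{s_2}I)$. Applying the inequality conditionally on $\psi(t_0)$ and letting $t_0\to-\infty$ gives
$$X\preceq s_1Y_1+s_2Y_2.\tag{8}$$

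Suppose that $f$ is quadratic, so that $H(t)\equiv H_1$. For $c\in\mathbb R^n$, let $(\xi,\eta)=\mathrm e^{A^Tt}(c,0)$ and $q(t)=\int_0^t\xi$. Then $\eta=-Tq$ and
$$\tfrac{\mathrm d}{\mathrm dt}\big(q^T\xi+\tfrac12q^TH_1q\big)=\|\xi\|^2-\|\eta\|^2.$$
Since $\xi\to0$ exponentially, integration gives $c^TY_2c\le c^TY_1c$. Thus $X\preceq(s_1+s_2)Y_1$ in both cases of the theorem.

Next, $A+A^T\preceq-2\operatorname{diag}(H,0)$. Differentiating $\Phi(t,0)^T\Phi(t,0)$ and $\Phi(0,-t)\Phi(0,-t)^T$ therefore yields
$$\int_0^\infty\Phi_{11}(t,0)^TH\Phi_{11}(t,0)\,\mathrm dt\preceq\tfrac12I,\qquad\int_0^\infty\Phi_{11}(0,-t)H\Phi_{11}(0,-t)^T\mathrm dt\preceq\tfrac12I.$$
The second inequality proves the first bound in (7).

For the trace, choose coordinates in which $H=\operatorname{diag}(h_i)$, and let $p_{ij}=\int_0^\infty\mathbb E[(\Phi_{11}(t,0))_{ij}^2]\,\mathrm dt$. The matrices $\Phi(t,0)$ and $\Phi(0,-t)$ have the same law, so $\sum_ih_ip_{ij}\le\frac12$ and $\sum_jh_jp_{ij}\le\frac12$. Hence
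$$\operatorname{trace}(Y_1)=\sum_{i,j}p_{ij}\le\frac12\sum_{i,j}p_{ij}\Big(\frac{h_i}{h_j}+\frac{h_j}{h_i}\Big)\le\frac12\sum_i\frac1{h_i}.\qquad∎$$

For non-quadratic $f$ and $s_2>0$, identity (5) still gives $\operatorname{trace}(X)\le n(s_1+s_2)/(2\lambda_{\min}(H))$. Both bounds in (7) therefore remain valid with an extra factor of $n$. We next show that no smaller power of $n$ suffices.

## IV. Non-quadratic problems

From now on, $s_1\ge0$ and $s_2>0$ are fixed, and constants may depend on them. We first construct a subsystem of fixed size with a nonsymmetric mean response. We then couple many copies of it through constraints whose multipliers evolve slowly.

For $\tau>0$, a real square matrix $R$ is *$\tau$-sectorial* if $|\operatorname{Im}z^*Rz|\le\tau\operatorname{Re}z^*Rz$ for all complex vectors $z$. These matrices form a closed convex cone that is preserved by congruence. If the symmetric part $R_s$ is positive definite, the condition is equivalent to $\|R_s^{-1/2}(R-R_s)R_s^{-1/2}\|\le\tau$.

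### A. Cells and their mean response

A *cell* consists of a function $\phi\in\mathcal F_{m,L}$ of $x=(y,\xi)$, with $y\in\mathbb R^2$, and a full-row-rank constraint $T_0\xi=0$. For an input $u\in\mathbb R^2$, we run (2) with the objective $\phi(x)-u^Ty$ and define the *response* $\Psi(u):=\mathbb Ey$.

*Lemma 2:* The response of a cell satisfies
$$(u-u')^T(\Psi(u)-\Psi(u'))\ge\max\big\{m\|\Psi(u)-\Psi(u')\|^2,\ \tfrac1L\|u-u'\|^2\big\}.\tag{9}$$
If $\nabla^2\phi$ is Lipschitz, then $\Psi$ is differentiable and, for some $c_0$,
$$\|\Psi(u+v)-\Psi(u)-D\Psi(u)v\|\le c_0\|v\|^2.\tag{10}$$

*Proof:* Drive the flows with inputs $u$ and $u'$ by the same noise. By (4), the left side of (9) is at least $\mathbb E[(x-x')^T(\nabla\phi(x)-\nabla\phi(x'))]$. This is at least $m\,\mathbb E\|x-x'\|^2$ and, by cocoercivity, at least $\frac1L\mathbb E\|\nabla\phi(x)-\nabla\phi(x')\|^2$. The mean of the $y$-equation is $\mathbb E\nabla_y\phi(x)=u$, so Jensen's inequality gives (9).

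By Lemma 1, the difference $\Delta$ of the stationary solutions with inputs $u+v$ and $u$ satisfies $\|\Delta\|\le\Gamma\|v\|/\gamma$ almost surely. Hence $\dot\Delta=A(t)\Delta+(v,0,0)+O(\|v\|^2)$, where $A(t)$ is the linearization along the solution with input $u$. It follows that
$$\Delta(0)=\int_{-\infty}^0\Phi(0,r)(v,0,0)\,\mathrm dr+O(\|v\|^2)$$
with a deterministic constant. Taking expectations gives (10). ∎

### B. Cells with a nonsymmetric response

We start from a quadratic problem in $(a,a_0)\in\mathbb R^q\times\mathbb R$ with the objective $\frac12(h_1\|a\|^2+h_2a_0^2)$. Its constraint matrix $S\in\mathbb R^{q\times(q+1)}$ has full row rank and no zero column. For the corresponding linear flow, let
$$r_1(h)=(\mathbb E\|a\|^2)^{1/2},\qquad r_2(h)=(\mathbb Ea_0^2)^{1/2}.$$
These quantities are positive, because the dual noise reaches every primal coordinate. Their squares come from a Lyapunov equation with a Hurwitz matrix, so they are real-analytic in $h\in(0,\infty)^2$ and $1/\mu\ge0$. With gradients taken in $h$, define
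$$G(h):=-\sum_{i=1}^2\nabla(h_ir_i)\,(\nabla r_i)^T.$$

*Lemma 3:* For every $\tau>0$, there are $q$, $S$, and $h$ such that, for $\mu=\infty$, the matrix $G(h)$ is neither symmetric nor $\tau$-sectorial.

*Proof:* See Appendix A. ∎

The next result turns this dependence on the curvatures $h$ into the response of a single convex problem. We say that $(m,L,\mu)$ *exceeds* $\tau$ if there is a cell with these parameters for which $\phi$ is smooth with a Lipschitz Hessian, $\Psi(0)=0$, and $D\Psi(0)$ is not $\tau$-sectorial.

*Proposition 1:* Every triple with $L>m>0$ and $\mu>0$ exceeds some $\tau>0$. Any given $\tau$ is exceeded whenever $L/m$ and $\mu/m$ are sufficiently large.

*Proof:* *Step 1: the cell.* Take $\ell$ copies of $(a,a_0)$, each constrained by $S$. Let $\xi_1\in\mathbb R^{q\ell}$ collect the copies of $a$, and let $\xi_2\in\mathbb R^\ell$ collect those of $a_0$. For $x=(y,\xi_1,\xi_2)$, set
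$$\phi^0(x)=\frac m2\|x\|^2+\frac{L-m}2\operatorname{dist}^2(x,\mathcal K),\qquad\mathcal K=\{\|\xi_1\|\le y_1,\ \|\xi_2\|\le y_2\}.$$
Since $\mathcal K$ is closed and convex, $\phi^0\in\mathcal F_{m,L}$. Let $\phi$ be the convolution of $\phi^0$ with a centered isotropic Gaussian of total variance one. Then $\phi\in\mathcal F_{m,L}$ is smooth with a Lipschitz Hessian, and $\|\nabla\phi-\nabla\phi^0\|\le L$. Denote its response by $\Psi_\ell$.

Fix $h\in(m,L)^2$ and let $\eta_i=1-2(h_i-m)/(L-m)\in(-1,1)$. Where $|y_i|<\|\xi_i\|$ for both $i$, we have $\operatorname{dist}^2(x,\mathcal K)=\frac12\sum_i(\|\xi_i\|-y_i)^2$. Thus, at points with $y_i=\eta_i\|\xi_i\|$,
$$\nabla_{\xi_i}\phi^0=h_i\xi_i,\qquad\partial_{y_i}\phi^0=(m\eta_i+m-h_i)\|\xi_i\|.\tag{11}$$
Define the following functions of $h$:
$$F_i=(h_i-m)r_i,\qquad\bar y_i=\eta_ir_i=r_i-\frac{2F_i}{L-m},\qquad\bar u_i=m\bar y_i-F_i.\tag{12}$$

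*Step 2: the response for large $\ell$.* We claim that
$$\Psi_\ell\big(\sqrt\ell\,\bar u(h)\big)=\sqrt\ell\,\bar y(h)+O(1)\quad\text{as }\ell\to\infty.\tag{13}$$
We build a comparison process from the noise of the cell. Let $(\hat\xi,\hat\nu)$ consist of $\ell$ independent stationary copies of the linear flow with curvatures $h$. Let $\hat y=\sqrt\ell\,\bar y+\zeta$, where $\zeta$ is the stationary solution of $\mathrm d\zeta=-\zeta\,\mathrm dt+\mathrm dw$ and $w$ is the noise in the $y$-equation. By independence of the copies,
$$\mathbb E\big(\|\hat\xi_i\|-\sqrt\ell\,r_i\big)^2\le\frac{\operatorname{Var}(\|\hat\xi_i\|^2)}{\ell r_i^2}=O(1).$$
Hence $\hat y_i-\eta_i\|\hat\xi_i\|=O(1)$ in mean square. By (11) and the Lipschitz property of $\nabla\phi^0$,
$$\nabla\phi(\hat x)=\big(\sqrt\ell\,\bar u,\ h_1\hat\xi_1,\ h_2\hat\xi_2\big)+O(1)$$
in mean square. The comparison process therefore solves the cell equations with input $\sqrt\ell\,\bar u$, up to a primal drift $g$ with $\mathbb E\|g\|^2=O(1)$. Inequality (4) gives $\mathbb E\|x-\hat x\|^2\le\mathbb E\|g\|^2/m^2$, which proves (13).

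*Step 3: passage to Jacobians.* We show that $\tau$ is exceeded if $(D\bar u)^TD\bar y$ fails to be $\tau$-sectorial at some $h\in(m,L)^2$.

By (9), the maps $u\mapsto\Psi_\ell(\sqrt\ell\,u)/\sqrt\ell$ are $1/m$-Lipschitz. By (13), a subsequence converges locally uniformly to a Lipschitz map $\Psi_\infty$ with $\Psi_\infty\circ\bar u=\bar y$. If $(D\bar u)v=0$, the Lipschitz property gives $(D\bar y)v=0$. Then (12) gives $(DF)v=(Dr)v=0$, and so $v=0$. Consequently, $\bar u$ is a local diffeomorphism, and $\Psi_\infty$ is smooth near $\bar u(h)$ with Jacobian $D\bar y\,(D\bar u)^{-1}$.

Suppose that all matrices $D\Psi_\ell(u)$ were $\tau$-sectorial. Averages of Jacobians over balls pass to locally uniform limits, by the divergence theorem. Thus $D\bar y\,(D\bar u)^{-1}$ would be $\tau$-sectorial, and so would the congruent matrix $(D\bar u)^TD\bar y$, a contradiction. Hence some $D\Psi_\ell(u_0)$ is not $\tau$-sectorial. Replacing $\phi(y,\xi)$ by $\phi(y+\Psi_\ell(u_0),\xi)-u_0^Ty$ gives the required cell.

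*Step 4: choice of parameters.* From (12),
$$(D\bar u)^TD\bar y=G+m(Dr)^TDr+m(D\bar y)^TD\bar y+\frac2{L-m}(DF)^TDF.\tag{14}$$
Given $\tau$, take $S$ and $h$ from Lemma 3. As $m\to0$ and $L,\mu\to\infty$, the matrix (14) tends to the matrix in that lemma. Thus $\tau$ is exceeded for all sufficiently small $m$, $1/L$, and $1/\mu$. The scaling (3) multiplies $D\Psi(0)$ by a positive constant, and the second assertion follows.

Now let $L>m>0$ and $\mu>0$ be arbitrary. By Lemma 3 and continuity, $G$ is nonsymmetric for some $S$, some $h$, and some finite value of $\mu$. By (3), this value can be taken to be the given one. The analytic function $G_{12}-G_{21}$ is then not identically zero on $(0,\infty)^2$, so it is nonzero at some point of $(m,L)^2$. At that point (14) is nonsymmetric, and hence not $\tau$-sectorial for small $\tau>0$. ∎

### C. A triangular interconnection

Copies of a nonsymmetric response can be assembled into a triangular matrix with unit diagonal and a large symmetric part.

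*Lemma 4:* Let $\delta\in(0,1)$ and $\tau=\tan(\pi\delta/2)$. Suppose that $R\in\mathbb R^{2\times2}$ satisfies $R_s\succeq I/L$ and is not $\tau$-sectorial. There is $c_1>0$ such that, for every even $d\ge2$ and every $M\ge2d$, one can find $b\in\mathbb R^d$, matrices $B_1,\dots,B_M\in\mathbb R^{d\times2}$, and a diagonal $\Lambda\succ0$ with the following properties.

1. $\|b\|^2\ge c_1d^\delta$ and $\sum_j\|B_j\|_F^4\le2L^2d^2/M$.
2. The matrix $K=bb^T+\sum_jB_jRB_j^T$ satisfies $K_s\succ0$, and the solution $Y$ of
$$\Lambda^2KY+YK^T\Lambda^2=s_2\Lambda^2\tag{15}$$
satisfies $\frac{s_2}4I\preceq Y\preceq s_2I$.

*Proof:* Write $(1-\zeta)^{-\delta}=\sum_{j\ge0}k_j\zeta^j$, and let $K$ be the $d\times d$ lower triangular Toeplitz matrix with entries $k_{i-j}$. Its diagonal entries equal one, and
$$z^*Kz=\lim_{\varrho\uparrow1}\frac1{2\pi}\int_0^{2\pi}(1-\varrho\,\mathrm e^{\mathrm it})^{-\delta}\,\Big|\sum_jz_j\mathrm e^{\mathrm ijt}\Big|^2\mathrm dt.$$
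On the unit disc, $(1-\zeta)^{-\delta}$ has modulus at least $2^{-\delta}$ and argument at most $\pi\delta/2$ in absolute value. Thus $K$ is $\tau$-sectorial and $K_s\succ0$. Since $k_j>0$ and $k_j$ is of order $j^{\delta-1}$, the eigenvalue $\lambda_{\max}(K_s)\ge\mathbb 1^TK\mathbb 1/d$ is at least a constant multiple of $d^\delta$.

Let $Z=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. The matrix $R$ is congruent to both $I+\tau'Z$ and $I-\tau'Z$ for some $\tau'>\tau$. Let $b$ be a top eigenvector of $K_s$ with $\|b\|^2=(1-\tau/\tau')\lambda_{\max}(K_s)$. Then $K_s-bb^T\succeq(\tau/\tau')K_s$, so $K-bb^T$ is $\tau'$-sectorial.

By the normal form of skew-symmetric matrices, $K-bb^T$ is congruent to a direct sum of $d/2$ blocks $I+\tau_jZ$ with $|\tau_j|\le\tau'$. Each block is a convex combination of $I\pm\tau'Z$. Therefore
$$K-bb^T=\sum_{j=1}^dB_jRB_j^T$$
for some matrices $B_j$, and taking traces gives $\sum_j\|B_j\|_F^2\le Ld$.

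Replace each nonzero $B_j$ by $n_j=\lceil M\|B_j\|_F^2/(2Ld)\rceil$ copies of $B_j/\sqrt{n_j}$. This produces at most $d+M/2\le M$ matrices, each with squared norm at most $2Ld/M$, and it preserves both sums above. Padding with zero matrices gives property 1.

Finally, take $\Lambda=\operatorname{diag}(t,t^2,\dots,t^d)$ with $t\downarrow0$. The matrix $-\Lambda^2K$ is similar to $-\Lambda K\Lambda$ and is thus Hurwitz, so $Y\succ0$. The entries of (15) read
$$(KY)_{ii}=\frac{s_2}2,\qquad(KY)_{ij}=-t^{2(j-i)}(KY)_{ji}\quad(i<j).$$
In particular, $\operatorname{trace}(K_sY)=ds_2/2$, so $Y$ stays bounded. For any limit point $Y_0$, the matrix $KY_0$ is lower triangular with diagonal entries $s_2/2$. The same is then true of $Y_0$, and symmetry forces $Y_0=\frac{s_2}2I$. A small $t$ gives property 2. ∎

### D. The lower bound

Our examples have the objective
$$f(x)=\frac{m_0}2x_0^2+\sum_{j=1}^M\phi(x_j),\qquad x_0\in\mathbb R,\quad x_j\in\mathbb R^p,\quad n=1+pM.\tag{16}$$

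*Theorem 2:* Let $s_1\ge0$ and $s_2>0$. For every $L>m>0$ and $\mu>0$, there are $\beta>0$, $c>0$, an integer $p$, and a smooth $\phi\in\mathcal F_{m,L}$ on $\mathbb R^p$ with the following property. For all sufficiently large $M$ and all $m_0>0$, there is a full-row-rank matrix $T$ such that the flow (2) with objective (16) satisfies
$$\operatorname{Var}(x_0)\ge\frac{c\,n^\beta}{m_0}.\tag{17}$$
Moreover, for every $\beta\in(0,1)$ there is $\kappa$ such that this exponent can be used whenever $L/m\ge\kappa$ and $\mu/m\ge\kappa$.

*Proof:* By Proposition 1, it suffices to prove (17) with $\beta=\delta/(2-\delta)$ when $(m,L,\mu)$ exceeds $\tan(\pi\delta/2)$. Let $(\phi,T_0)$ be the corresponding cell and let $R=D\Psi(0)$. By (9), $R_s\succeq I/L$. Apply Lemma 4, taking $d$ to be the largest even integer with
$$c_2\,d^{2-\delta}\le M,\qquad c_2:=\max\{2,\ 48L^3c_0^2s_2/c_1\}.\tag{18}$$

*Step 1: the constraints.* Write $x_j=(y_j,\xi_j)$ and set
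$$y=(x_0,y_1,\dots,y_M),\qquad B=[\sqrt{m_0}\,b\ \ B_1\ \cdots\ B_M],\qquad\mathbf R=\operatorname{diag}(1/m_0,R,\dots,R).$$
Then $K=B\mathbf RB^T$, so $B$ has full row rank. For $\epsilon>0$, let $T$ encode the constraints
$$T_0\xi_j=0\quad(1\le j\le M),\qquad\epsilon\Lambda By=0.$$
The two groups involve disjoint coordinates, so $T$ has full row rank. In the rest of the proof, $\epsilon\to0$ while all other data are fixed.

Let $\nu_c$ be the multiplier of the last group and let $w$ be its noise. Put $v=-\epsilon\Lambda\nu_c$ and $u=B^Tv=(u_0,u_1,\dots,u_M)$. The variable $x_0$ and the cells follow their own equations with the input $u-\frac{\epsilon^2}\mu B^T\Lambda^2By$. We compare $v$ with the stationary Gaussian process $\hat v$ defined by the second of the equations
$$\begin{aligned}\mathrm dv&=-\epsilon^2\Lambda^2By\,\mathrm dt-\epsilon\Lambda\,\mathrm dw\\ \mathrm d\hat v&=-\epsilon^2\Lambda^2K\hat v\,\mathrm dt-\epsilon\Lambda\,\mathrm dw.\end{aligned}\tag{19}$$
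The process $\hat v$ is centered and has covariance $Y$ for every $\epsilon$. Let $\hat u=B^T\hat v$.

*Step 2: averaging.* Let $\boldsymbol\Psi(u)=(u_0/m_0,\Psi(u_1),\dots,\Psi(u_M))$. We claim that
$$\mathbb E\big[(y-\boldsymbol\Psi(u))\,\zeta^T\big]\to0\qquad\text{for }\zeta=v\text{ and }\zeta=\hat v.\tag{20}$$
The minimizer $x^\star$ does not depend on $\epsilon$, so $x$ is bounded in mean square by (1). By (6), so is $T^T\nu$. Its blocks are $-B^Tv$ and $T_0^T\nu_j$, where $\nu_j$ is the multiplier of cell $j$. Hence $v$ and all $\nu_j$ are bounded in mean square. By (19), the increments of $v$ and $\hat v$ over a fixed interval $[0,t]$ have root mean square $O(\epsilon)$.

Run the equations of $x_0$ and of the cells on $[0,t]$ from the same state and with the same noise, but with the input frozen at $u(0)$. Let $y'$ be the resulting output. Lemma 1 shows that $y(t)-y'(t)\to0$ in mean square. It also shows that the conditional mean of $y'(t)$, given the past up to time zero, differs from $\boldsymbol\Psi(u(0))$ by $O(\mathrm e^{-\gamma t})$ in root mean square. This last estimate is uniform in $\epsilon$, because the frozen equations do not involve $\epsilon$. By stationarity,
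$$\mathbb E[y\zeta^T]=\mathbb E[y'(t)\zeta(0)^T]+o(1)=\mathbb E[\boldsymbol\Psi(u)\zeta^T]+O(\mathrm e^{-\gamma t})+o(1).$$
Letting $\epsilon\to0$ and then $t\to\infty$ proves (20).

*Step 3: comparison with the linear system.* The noise cancels in $v-\hat v$. Stationarity of $\|\Lambda^{-1}(v-\hat v)\|^2$ thus gives $\mathbb E[(u-\hat u)^T(y-\mathbf R\hat u)]=0$. Together with (20), this yields
$$\mathbb E\big[(u-\hat u)^T(\boldsymbol\Psi(u)-\boldsymbol\Psi(\hat u))\big]=\mathbb E\big[(u-\hat u)^T(\mathbf R\hat u-\boldsymbol\Psi(\hat u))\big]+o(1).$$
Applying (9) on the left and (10) on the right, we obtain
$$\frac{\mathbb E(u_0-\hat u_0)^2}{m_0}\le\sum_{j=1}^M\mathbb E\Big[c_0\|u_j-\hat u_j\|\|\hat u_j\|^2-\frac{\|u_j-\hat u_j\|^2}L\Big]+o(1)\le\frac{Lc_0^2}4\sum_{j=1}^M\mathbb E\|\hat u_j\|^4+o(1).$$
Since $\hat u_j$ is a centered Gaussian vector, $\mathbb E\|\hat u_j\|^4\le3s_2^2\|B_j\|_F^4$. Lemma 4 and (18) now give
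$$\frac{\mathbb E(u_0-\hat u_0)^2}{m_0}\le\frac{s_2c_1d^\delta}{32}+o(1),\qquad\frac{\mathbb E\hat u_0^2}{m_0}=b^TYb\ge\frac{s_2c_1d^\delta}4.$$

For small $\epsilon$, it follows that $\mathbb E(u_0-\hat u_0)^2\le\frac14\mathbb E\hat u_0^2$, and hence $\mathbb E[u_0\hat u_0]\ge\frac12\mathbb E\hat u_0^2$. By (20), after decreasing $\epsilon$ if necessary, $\mathbb E[x_0\hat u_0]\ge\mathbb E\hat u_0^2/(3m_0)$. Since $\hat u_0$ is centered, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}(x_0)\ge\frac{(\mathbb E[x_0\hat u_0])^2}{\mathbb E\hat u_0^2}\ge\frac{s_2c_1d^\delta}{36\,m_0}.$$
By (18), $d$ is of order $n^{1/(2-\delta)}$, with constants independent of $m_0$. This proves (17). ∎

Two choices of $m_0$ show that neither bound in Theorem 1 extends to general problems.

*Corollary 1:* Let $s_2>0$ and $\beta\in(0,1)$. For each inequality in (7), there are smooth problems with arbitrarily large $n$ for which the left side is at least a constant multiple of $n^\beta$ times the right side. For the first inequality, $m$, $L$, and $\mu$ can be held fixed as $n$ grows.

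*Proof:* Take $Q=\operatorname{diag}(m_0,mI)$ in (16). For the first inequality, let $m_0=m$. The constraint matrix has a nontrivial null space because $d<2M+1$, so $\lambda_{\min}(H)=m$. For the second, let $m_0=m/n$, so that $\operatorname{trace}(H^{-1})\le\operatorname{trace}(Q^{-1})\le2/m_0$. In both cases, apply (17). ∎

In the second example only one coordinate has small curvature, and $m_0\operatorname{trace}(Q^{-1})\le2$. Nevertheless, the total variance is of order at least $n^\beta/m_0$. Thus the dimension in (1) cannot be replaced by this effective dimension, even after the bias is removed.

Some degeneration of $T$ in Theorem 2 is unavoidable. If $m$, $L$, and $\mu$ are fixed and the singular values of $T$ stay in a compact subset of $(0,\infty)$, then Lemma 1 and (8) bound $\lambda_{\max}(X)$ independently of $n$. The next section trades the poor scaling of $T$ for poor conditioning of $f$.

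## V. Consequences for distributed optimization

Consider a connected unweighted graph with $N\ge2$ nodes and incidence matrix $E$. Agent $i$ holds a variable $\theta_i\in\mathbb R^{n'}$ and an $m$-strongly convex cost $f_i$. The agents minimize $\sum_if_i(\theta_i)$ by running (2) with $T=E^T\otimes I$. Let $\bar\theta=\frac1N\sum_i\theta_i$ be the network average.

For scalar quadratic costs with common curvature $m$, the variance of $\bar\theta$ is $s_1/(2Nm)$, so the noise on the edges has no effect on it [4, Proposition 1]. For arbitrary quadratic costs in any dimension, Theorem 1 bounds the variance of each coordinate of $\bar\theta$ by $(s_1+s_2)/(2Nm)$. No network topology extends this guarantee to general costs.

*Proposition 2:* Let $s_2>0$ and $\beta\in(0,1)$. There are $c>0$ and arbitrarily large $n'$ with the following property. On every connected graph with $N\ge2$ nodes, there are $m,\mu>0$ and smooth $m$-strongly convex costs on $\mathbb R^{n'}$ with Lipschitz gradients such that one coordinate of $\bar\theta$ has variance at least
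$$\frac{c\,(n')^\beta}{Nm}.$$

*Proof:* See Appendix B. ∎

The condition numbers of these costs are not uniformly bounded. On the other hand, the constraint matrix can be perfectly conditioned, since $TT^T=2I$ for two agents.

## VI. Concluding remarks

We have shown that the bound of [4] on the total error of the noisy primal-dual flow is also the best possible bound on the variance of a single coordinate, up to an arbitrarily small power of the dimension. The effect requires both dual noise and a non-quadratic objective, so an analysis of quadratic problems cannot detect it.

Three questions remain open. We have not determined the optimal exponent for given $L/m$ and $\mu/m$. We do not know whether the variance of one coordinate can be a constant fraction of the bound (1) as $n\to\infty$. Finally, our network examples need high-dimensional local variables, and the case of scalar agents is unresolved.

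## Appendix

### A. Proof of Lemma 3

Let $\Omega=\operatorname{diag}(1,\dots,q)$, $S=\omega[\,\Omega\ \ \mathbb 1\,]$, and $h=(\alpha_1,\omega^2\alpha_2)$. With $z=\omega a_0$ and $\mu=\infty$, the flow is
$$\begin{aligned}\mathrm da&=-(\alpha_1a+\omega\Omega\nu)\,\mathrm dt+\mathrm dw_a\\ \mathrm dz&=-\omega^2(\alpha_2z+\mathbb 1^T\nu)\,\mathrm dt+\omega\,\mathrm dw_0\\ \mathrm d\nu&=(\omega\Omega a+\mathbb 1z)\,\mathrm dt+\mathrm dw_2.\end{aligned}$$
Let $P=\frac12((q+1)s_1+qs_2)$ and $\rho_i=h_ir_i^2/P$. By (5),
$$\alpha_1\mathbb E\|a\|^2+\alpha_2\mathbb Ez^2=P,\qquad\text{that is,}\qquad\rho_1+\rho_2=1.$$
In particular, $a$ and $z$ are bounded in mean square as $\omega\to\infty$ with $q$ and $\alpha$ fixed.

Stationarity of $a_i\nu_j$ gives
$$i\,\mathbb E[\nu_i\nu_j]-j\,\mathbb E[a_ia_j]=\omega^{-1}\mathbb E[a_i(z-\alpha_1\nu_j)].$$
The equations with $i=j$ show that $\nu$ is bounded in mean square and that $\mathbb E\nu_i^2-\mathbb Ea_i^2\to0$. For $i\ne j$, the equations for $(i,j)$ and $(j,i)$ together give $\mathbb E[\nu_i\nu_j]\to0$. Thus $\mathbb E(\mathbb 1^T\nu)^2=\mathbb E\|a\|^2+o(1)$.

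Stationarity of $z\,\mathbb 1^T\nu$ and of $\|a\|^2+\|\nu\|^2$ gives
$$\alpha_2\mathbb E[z\,\mathbb 1^T\nu]=-\mathbb E(\mathbb 1^T\nu)^2+O(1/\omega),\qquad\alpha_1\mathbb E\|a\|^2-\mathbb E[z\,\mathbb 1^T\nu]=\tfrac q2(s_1+s_2).$$
Combining these relations, we obtain
$$\lim_{\omega\to\infty}\rho_1=\frac{q(s_1+s_2)}{2P}\cdot\frac{\alpha_1\alpha_2}{1+\alpha_1\alpha_2}.\tag{21}$$

We next show that the derivatives in $\alpha$ also converge. Let $A$ be the generator in the coordinates $(a,a_0,\nu)$ and let $W=\operatorname{diag}(s_1I,s_2I)$. Then
$$\rho_1=\frac{\alpha_1}P\int_0^\infty\sum_{i\le q}\sum_j\big(\mathrm e^{At}W^{1/2}\big)_{ij}^2\,\mathrm dt.$$
For complex $\alpha_i$ with positive real parts, $A+A^*=-2\operatorname{Re}\operatorname{diag}(h_1I,h_2,0)$. Differentiating $\|\mathrm e^{At}W^{1/2}\|_F^2$ shows that the integral of the sum of the moduli of these terms is at most $P/\operatorname{Re}\alpha_1$. Hence $\rho_1$ extends holomorphically to this region, with $|\rho_1|\le|\alpha_1|/\operatorname{Re}\alpha_1$ for all $\omega$. Vitali's theorem, applied in each variable, allows us to differentiate (21).

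Evaluate at $\alpha=(1,1)$, and let $\omega\to\infty$ and then $q\to\infty$. The first factor in (21) tends to one, so
$$\rho_i\to\tfrac12,\qquad\nabla_\alpha\log\rho_1\to\tfrac12\mathbb 1,\qquad\nabla_\alpha\log\rho_2\to-\tfrac12\mathbb 1.$$
Since $h_ir_i=\sqrt{P\rho_ih_i}$ and $r_i=\sqrt{P\rho_i/h_i}$, the change of variables from $h$ to $\alpha$ shows that $G/P$ is congruent to
$$\sum_{i=1}^2\frac{\rho_i}4\,(e_i+\nabla_\alpha\log\rho_i)(e_i-\nabla_\alpha\log\rho_i)^T\ \longrightarrow\ \frac1{16}\begin{bmatrix}1&-3\\1&1\end{bmatrix}$$
where $e_1,e_2$ are the standard basis vectors.

The limit is nonsymmetric. At the vector $(1+\mathrm it,\,1-\mathrm it)$, its quadratic form has real part $t^2/4$ and imaginary part of modulus $|t|/2$. It is therefore not $\tau$-sectorial for any $\tau$. The symmetric matrices and the $\tau$-sectorial matrices form closed sets, so the lemma follows by taking $q$ and then $\omega$ large. ∎

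### B. Proof of Proposition 2

Take an instance $(f,T,\mu)$ from Theorem 2 with exponent $\beta$ and $m_0=m$, and let $X$ be its primal covariance. Replacing $f(x)$ by $f(x+x^\star)+\nu^{\star T}Tx$ only translates the state, so we may assume that $\nabla f(0)=0$.

Let $\chi$ be a unit eigenvector of $EE^T$ with eigenvalue $\lambda>0$. Set $n'=n+k\le2n$ and write $\theta_i=(a_i,z_i)\in\mathbb R^n\times\mathbb R^k$. For $\sigma>0$, define
$$f_i(a,z)=\frac1Nf(\sqrt N\,a)+\frac m2\|z\|^2+\frac{\sigma^4}2\Big\|z-\frac{\chi_i}\sigma\sqrt{N/\lambda}\;Ta\Big\|^2.$$
These costs are smooth and $m$-strongly convex, have Lipschitz gradients, and are minimized at zero. We first run (2) with the constraint matrix $\sigma E^T\otimes I$ and let $\sigma\to\infty$. All error terms below are in root mean square.

Let $\nu_z$ be the multipliers of the constraints on the $z_i$, and put
$$\bar x=\frac1{\sqrt N}\sum_ia_i,\qquad\zeta=\sigma\sqrt\lambda\sum_i\chi_iz_i,\qquad\tilde x=\bar x+\frac{T^T\zeta}{\sigma^2\lambda},\qquad\tilde\nu=\frac{(\chi^TE\otimes I)\nu_z}{\sqrt\lambda}.$$
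Identity (5) shows that $a_i=O(1)$, that $a_i-a_j=O(1/\sigma)$ along edges, and that the vector in the last term of $f_i$ is $O(1/\sigma^2)$. Since the graph is connected and $\|\chi\|=1$,
$$\sqrt N\,a_i=\bar x+O(1/\sigma),\qquad\zeta=T\bar x+O(1/\sigma),\qquad\tilde x=\bar x+O(1/\sigma^2).\tag{22}$$

In the equation for $\tilde x$, the contributions of the last terms of the $f_i$ cancel, and the coupling forces on the $a_i$ sum to zero. What remains is
$$\begin{aligned}\mathrm d\tilde x&=-\Big(\frac1N\sum_i\nabla f(\sqrt N\,a_i)+\Big(\frac1\mu+\frac m{\sigma^2\lambda}\Big)T^T\zeta+T^T\tilde\nu\Big)\mathrm dt+\mathrm d\tilde w_1+\frac1\sigma\,\mathrm dw'\\ \mathrm d\tilde\nu&=\zeta\,\mathrm dt+\mathrm d\tilde w_2.\end{aligned}$$
Here $\tilde w_1$ and $\tilde w_2$ are independent with covariances $s_1It$ and $s_2It$, and $w'$ is a Wiener process whose covariance does not depend on $\sigma$.

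Let $\eta=O(1/\sigma)$ be the stationary solution of $\mathrm d\eta=-\eta\,\mathrm dt+\sigma^{-1}\mathrm dw'$. By (22), the pair $(\tilde x-\eta,\tilde\nu)$ solves (2) for the original instance, up to a drift of size $O(1/\sigma)$. Lemma 1 therefore shows that the covariance of $\bar x$ tends to $X$.

For large $\sigma$, the first coordinate of $\bar\theta$ thus has variance at least $cn^\beta/(2Nm)$, with $c$ as in (17). Finally, the scaling (3) with factor $1/\sigma$ restores unit edge weights. It preserves the separable form of the objective and the product of $m$ with any variance. ∎
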